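# Multiple importance sampling with correlated samples: restoring the bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Veach's bounds for multiple importance sampling (MIS) assume independent samples, whereas bidirectional path tracing, splitting and path reuse produce correlated ones. Under correlation, weights that do not depend on the integrand cannot satisfy these bounds in general, even up to a constant factor. We present an unbiased estimator that restores them, with one more additive term, under arbitrary dependence within and between $n$ techniques. It requires one extra operation, which is to regenerate a run of the sampler around a given sample. For every integrable $f$ and every $\lambda>0$, it performs on average $\|f\|_1/\lambda$ regenerations, and its variance exceeds that of the best non-negative weights for $f$ by at most $3(n-1)\lambda\|f\|_1$. The best weights are never computed. No unbiased algorithm with the same access to the samplers can improve a guarantee of this form by more than a factor of 36.

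For non-negative integrands, we also bound the higher moments and extend the theorem on equal count of samples. If, in addition, the runs have bounded size and known densities, a variant with a fixed budget and no tuning obeys a similar bound asymptotically, uniformly over the integrands.

**Keywords:** Global illumination, Multiple importance sampling, Correlated samples, Monte Carlo

## 1 Introduction

*Multiple importance sampling* [1, 2] combines several sampling techniques without knowing which of them suits the integrand. Its reputation rests on two theorems about the *balance heuristic*. Up to an additive term, no other non-negative weights give a smaller variance, and equal count of samples loses at most a factor equal to the number of techniques.

Sbert et al. [3] stress that the additive term is not negligible, and look for provably better estimators by adapting the counts to variances and costs. Owen and Zhou [4] add control variates, He and Owen [5] optimize these jointly with the counts, and Kondapaneni et al. [6] derive the optimal weights for a given integrand. All these results assume independent samples. The recent allocation scheme of Meyer et al. [7] likewise models the techniques as uncorrelated.

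In rendering, however, samples are often cheap precisely because they share subpaths, and the balance heuristic is known to fail in this situation. Popov et al. [8] propose weights that minimize an upper bound on the variance. Grittmann et al. correct the balance heuristic with variance estimates [9] and with a heuristic measure of correlation [10], and Hua et al. [11] optimize such correction factors. We are not aware of an earlier estimator that is guaranteed to compete with the best weights for every integrand and every dependence among the samples.

We give such an estimator here. It takes a fixed weighting and averages its value along a short random sequence of runs, each generated around a sample of the previous one. The averaging suppresses the difference between this weighting and all others simultaneously. The result has the variance of the best non-negative weights, with leading constant one, plus an additive term that does not depend on the correlations or on the number of samples in a run. We assume only that each technique is unbiased on its own domain and that a run can be generated conditionally on one of its samples.

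Several of the ingredients come from Markov chain Monte Carlo. The step between runs is the particle Gibbs update of Andrieu et al. [12], with a random change of technique. Weighting states by their holding times is the principle of importance tempering [13]. In rendering, Cline et al. [14] start short chains from ordinary samples, and Holl et al. [15] use chains in continuous time. Our variance proof uses the variational method of Kipnis and Varadhan [16], and our tail estimates follow the spectral method of Lezaud [17]. The fixed-budget variant is a harmonic mean [18], made unbiased by placing the initial run at a random position of the chain, as in [19, 20]. What is new is the comparison with all MIS weights, which needs no assumption on the mixing of the chain, together with the lower bound.

The paper proceeds as follows. Section 2 sets up the model, and Section 3 shows that the classical bounds fail in it. Section 4 contains the main theorem, from which Section 5 recovers the two bounds. Section 6 treats a fixed budget, Section 7 gives the lower bound, Section 8 solves an example exactly, and Section 9 concludes. The longer auxiliary proofs are in Appendices A, B and C.

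## 2 MIS variance analysis

We want to estimate $\mu=\int f(x)\,dx$, where $\bar\mu=\int|f(x)|\,dx<\infty$. All spaces are standard Borel, and the measure $dx$ is $\sigma$-finite. Table 1 lists the estimators.

**Table 1** Names of the estimators

| Name | Estimator |
|---|---|
| $F_w$ | MIS estimator of one run, with weights $w$ |
| $F$ | Multi-sample MIS estimator |
| $\hat F,\ \hat F_{eq}$ | Multi-sample balance heuristic, with general and equal counts |
| $G_\lambda$ | New estimator, started from one run |
| $\hat G,\ \hat G_{eq}$ | Its multi-sample versions, with general and equal counts |
| $H$ | New estimator with a fixed budget |

### 2.1 General MIS estimator with correlated samples

A *run* is a random element $\omega$ with law $P$. In a run, technique $i\in\{1,\dots,n\}$ delivers a finite, possibly empty, list of samples $X_{ij}$ with coefficients $a_{ij}>0$. Each technique is unbiased on a known domain $D_i$, that is,

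$$E\Big[\sum_j a_{ij}\,h(X_{ij})\Big]=\int_{D_i}h(x)\,dx\qquad\text{for all measurable }h\ge0,\tag{1}$$

and the $D_i$ cover the domain of integration. For instance, $m_i$ samples with marginal pdf $p_i$ have $a_{ij}=1/(m_ip_i(X_{ij}))$. Nothing is assumed about the joint distribution of the samples.

*Weights* are real functions $w_i$ that vanish outside $D_i$, sum to one, and make each $w_if$ integrable. They define the unbiased estimator

$$F_w(\omega)=\sum_{i=1}^n\sum_j a_{ij}\,w_i(X_{ij})f(X_{ij}).\tag{2}$$

### 2.2 Multi-sample and one-sample models

Suppose that the techniques can be executed separately, each execution giving a *batch* of correlated samples that satisfies Eq. 1. Let $\mu_i=\int w_if\,dx$ and $\sigma_i^2$ be the mean and variance of the $i$th inner sum in Eq. 2.

The multi-sample estimator $F$ averages $N_i\ge1$ independent batches of each technique and adds the $n$ averages. We write $N=\sum_iN_i$ and $\alpha_i=N_i/N$. In the one-sample model, a run is a single batch, whose technique is selected with probability $\alpha_i$ and whose coefficients are divided by $\alpha_i$. The two variances are

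$$V[F]=\sum_i\frac{\sigma_i^2}{N_i},\qquad V[F_w]=\sum_i\frac{\sigma_i^2+\mu_i^2}{\alpha_i}-\mu^2.\tag{3}$$

When every batch is a single sample, and $f$ and the weights are non-negative, Theorems 9.2 and 9.5 of [2] read

$$V[\hat F]\le V[F]+\Big(\frac1{\min_iN_i}-\frac1N\Big)\mu^2,\tag{4}$$

$$V[\hat F_{eq}]\le nV[F]+\frac{n-1}N\mu^2.\tag{5}$$

In Eq. 4 both estimators have the same counts. In Eq. 5 they only have the same total $N$.

### 2.3 Completing a run

By Eq. 1 and disintegration, there are probability kernels $P_i^x$ such that, for all measurable $h\ge0$,

$$E\Big[\sum_ja_{ij}\,h(X_{ij},\omega)\Big]=\int_{D_i}\int h(x,\omega)\,P_i^x(d\omega)\,dx.\tag{6}$$

They are the Palm distributions of the techniques [21]. We call a draw from $P_i^x$ a *completion* of $x$ by technique $i$, and we assume that it can be performed. For $m_i$ samples with marginal pdf $p_i$, it means choosing $j$ uniformly and generating the run conditionally on $X_{ij}=x$.

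In bidirectional path tracing, we cut the path $x$ where technique $i$ would have connected it, and continue the two pieces as light and eye subpaths. With splitting, we keep $x$ as one branch and generate the others. In the one-sample model, a completion is one batch of technique $i$.

## 3 Correlation breaks the bounds

The following elementary example shows that the failures observed in [8, 10] cannot be repaired by a better formula for the weights.

**Theorem 1** *For every $m$, there are two techniques with batches of $m$ samples that have the following property. For any counts and any real weights chosen independently of the integrand, some $f\ge0$ with $\mu>0$ gives*

$$V[F]\ge\frac{m-1}{4N}\mu^2,$$

*while other non-negative weights give variance zero.*

*Proof* Take an $m\times m$ grid with the counting measure. Technique 1 delivers a uniformly chosen row and technique 2 a uniformly chosen column, with all coefficients equal to $m$.

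For a line $\ell$, let $s_\ell$ be the average over $\ell$ of the weight of the technique parallel to $\ell$. As $w_1+w_2=1$, the $2m$ numbers $s_\ell$ sum to $m$, so $s_\ell\ge1/2$ for some $\ell$. Let $f=1/m$ on this line and $f=0$ elsewhere, so that $\mu=1$.

A batch of the parallel technique contributes $ms_\ell$ with probability $1/m$, and zero otherwise. Its variance is $(m-1)s_\ell^2$, and Eq. 3 gives the bound. If all weight is put on the other technique, the estimate is always 1. □

Thus Eqs. 4 and 5 fail by an unbounded factor, and a remedy has to use the values of the integrand.

## 4 An estimator provably close to the best weights

Fix non-negative *base weights* $u$. The default choice is the *uniform* one, $u_i(x)=1/n(x)$ on $D_i$, where $n(x)$ is the number of domains containing $x$. Put

$$g(\omega)=\sum_{i,j}a_{ij}\,u_i(X_{ij})\,|f(X_{ij})|.\tag{7}$$

Observe that $E[g]=\bar\mu$, and that $g=F_u$ when $f\ge0$. A *move* from a run $\omega$ with $g(\omega)>0$ has three steps:

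1. Select a sample $x=X_{ij}$ with probability proportional to its term in Eq. 7.
2. Select a technique $l$ with probability $u_l(x)$.
3. Replace $\omega$ by a completion $\omega'\sim P_l^x$.

If $\omega$ is distributed according to the measure $g\,dP$, the factor $g$ cancels the normalization in step 1. By Eq. 6, the joint distribution of $(x,i,\omega,l,\omega')$ is then

$$d\Gamma=|f(x)|\,dx\;\,u_i(x)P_i^x(d\omega)\;\,u_l(x)P_l^x(d\omega').\tag{8}$$

This measure has mass $\bar\mu$, and it is symmetric under the exchange of $(i,\omega)$ and $(l,\omega')$.

We measure the distance of any weights $w$ from the base weights by

$$\chi(w)=\int|f(x)|\sum_i\frac{(w_i(x)-u_i(x))^2}{u_i(x)}\,dx,\tag{9}$$

where $0/0=0$ and a positive number divided by zero is infinite. The next lemma writes the difference of two MIS estimators as the divergence of an antisymmetric flow between runs.

**Lemma 1** *Let $\chi(w)<\infty$, $v_i=w_i/u_i$, and $b=\operatorname{sgn}f(x)\,(v_l(x)-v_i(x))$. Then $b$ changes sign under the exchange above, and for every bounded $h$,*

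$$\int b^2\,d\Gamma=2\chi(w),\qquad\int h(\omega)\,b\,d\Gamma=E\big[h\,(F_u-F_w)\big].\tag{10}$$

*Proof* Given $x$, the pairs $(i,\omega)$ and $(l,\omega')$ are independent and identically distributed. The variable $v_i$ has conditional mean $\sum_iw_i=1$ and conditional variance $\sum_i(w_i-u_i)^2/u_i$, which gives the first identity. Integrating out $(l,\omega')$ in the second integral leaves $\int f\sum_i(u_i-w_i)\int h\,dP_i^x\,dx$, and Eq. 6 concludes. □

We now define the estimator. Start with an ordinary run $\omega_0\sim P$. Hold the current run $\omega$ for an exponential time with mean $\lambda/g(\omega)$, make a move, and repeat. A run with $g(\omega)=0$ is held forever. If $\omega_t$ is the run held at time $t$, the estimator is

$$G_\lambda=\int_0^1F_u(\omega_t)\,dt.\tag{11}$$

This is a weighted average of the values $F_u$ of the visited runs. We denote by $K$ the number of completions made up to time 1.

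**Theorem 2** *For every integrable $f$ and every $\lambda>0$, the estimator $G_\lambda$ is unbiased and $E[K]=\bar\mu/\lambda$. Simultaneously for all real weights $w$,*

$$V[G_\lambda]\le V[F_w]+3\lambda\,\chi(w).\tag{12}$$

*This holds also when $F_u$ has infinite variance.*

*Proof* We first truncate the process. Let $\Omega_R=\{g\le R\}$, and let $\Gamma_R$ be the restriction of $\Gamma$ to $\omega,\omega'\in\Omega_R$. Let $\omega_t^R$ be the process in which moves that start or end outside $\Omega_R$ are cancelled. Its jump rates are bounded, and its flow of probability under $P$ is the symmetric measure $\Gamma_R/\lambda$. It is therefore stationary and reversible. Its transition operators are $e^{-tA}$, where $A$ is the bounded self-adjoint operator on $L^2(P)$ with

$$\langle h,Ah\rangle=\frac1{2\lambda}\int\big(h(\omega)-h(\omega')\big)^2\,d\Gamma_R.\tag{13}$$

Drive both processes by the same random numbers. They coincide on $[0,1]$ unless $\omega_0\notin\Omega_R$ or a move out of $\Omega_R$ is cancelled. By stationarity, the expected number of such cancellations is at most $\Gamma(\omega'\notin\Omega_R)/\lambda=E[g;\,g>R]/\lambda$. Hence the processes coincide with probability tending to one as $R\to\infty$.

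It follows that $K$ is almost surely finite and that $\omega_t\sim P$ for every $t\le1$. Thus $E[G_\lambda]=\mu$, and $E[K]=\int_0^1E[g(\omega_t)]\,dt/\lambda=\bar\mu/\lambda$.

Assume now that the right side of Eq. 12 is finite. Let $\Delta_R$ be the density, with respect to $P$, of the $\omega$-marginal of $b\,d\Gamma_R$. By Lemma 1 and dominated convergence, $\Delta_R\to F_u-F_w$ in $L^1(P)$. For bounded $h$, the antisymmetry of $b$ and the Cauchy–Schwarz inequality give

$$|\langle\Delta_R,h\rangle|=\frac12\Big|\int b\,\big(h(\omega)-h(\omega')\big)\,d\Gamma_R\Big|\le\sqrt{\lambda\chi(w)\,\langle h,Ah\rangle}.\tag{14}$$

As $A$ is bounded, $\Delta_R\in L^2(P)$ and Eq. 14 extends to all $h\in L^2(P)$.

Put $\phi=F_w-\mu+\Delta_R$ and $Z_R=\int_0^1\phi(\omega_t^R)\,dt$. By the spectral theorem, $E[Z_R^2]=\langle\phi,\psi(A)\phi\rangle$, where for $s\ge0$

$$\psi(s)=\int_0^1\!\!\int_0^1e^{-s|t-t'|}\,dt\,dt'=\frac{2(s-1+e^{-s})}{s^2}\le\frac1{1+s/3}.\tag{15}$$

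The last inequality is equivalent to $e^s(s^2-4s+6)-2s-6\ge0$. This holds because the left side and its first derivative vanish at zero, and its second derivative is $s^2e^s$.

Let $h=(1+A/3)^{-1}\phi$ and $S=\langle\phi,h\rangle=\|h\|^2+\langle h,Ah\rangle/3$. Then $E[Z_R^2]\le S$, and by Eq. 14,

$$S\le\sqrt{V[F_w]}\,\|h\|+\sqrt{3\lambda\chi(w)}\,\sqrt{\langle h,Ah\rangle/3}\le\sqrt{V[F_w]+3\lambda\chi(w)}\,\sqrt S.$$

So $E[Z_R^2]\le V[F_w]+3\lambda\chi(w)$ for every $R$. Finally, $Z_R\to G_\lambda-\mu$ in probability, by the $L^1$ convergence of $\Delta_R$, stationarity and the coupling. Fatou's lemma gives Eq. 12. □

For uniform base weights and non-negative $w$, the sum in Eq. 9 equals $n(x)\sum_iw_i^2-1\le n-1$. We obtain our main bound.

**Corollary 1** *Let $V_*$ be the infimum of $V[F_w]$ over all non-negative weights, which may depend on $f$. With uniform base weights,*

$$V[G_\lambda]\le V_*+3(n-1)\lambda\bar\mu,\qquad E[K]=\bar\mu/\lambda.\tag{16}$$

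The comparison extends to rare large values, which appear in images as isolated bright pixels.

**Theorem 3** *Let $f\ge0$ and $0\le w_i\le\kappa u_i$ for all $i$. For every $p\ge1$,*

$$\|G_\lambda\|_p\le\Big(\sqrt{\|F_w\|_p}+\sqrt{\kappa\lambda p}\Big)^2.\tag{17}$$

*If $F_w\le B$ almost surely for some $B>0$, then $\Pr\big[G_\lambda>(\sqrt B+\sqrt{\kappa\lambda z})^2\big]\le e^{-z}$ for all $z>0$.*

The proof is in Appendix A. With uniform base weights, all non-negative weights satisfy the hypothesis with $\kappa=n$.

### 4.1 Discussion

Taking $w=u$ in Eq. 12 gives $V[G_\lambda]\le V[F_u]$. Any existing heuristic with non-negative weights can thus serve as the base, and its variance never increases. The completions are not free, however, so we must also compare efficiency.

Suppose that a run costs 1 and a completion at most $c$. Let $n\ge2$ and $0<V_*<\infty$, and write $\lambda=\gamma\sqrt{cV_*/(3(n-1))}$. By Corollary 1, the expected cost times variance is at most

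$$V_*+\Big(\gamma+\frac1\gamma\Big)\bar\mu\sqrt{3c(n-1)V_*}+3c(n-1)\bar\mu^2.\tag{18}$$

For $\gamma=1$, this is $\big(\sqrt{V_*}+\bar\mu\sqrt{3c(n-1)}\big)^2$. On difficult integrands, where $V_*\gg cn\bar\mu^2$, the efficiency approaches that of the best weights, even if $\lambda$ is wrong by a constant factor.

One may choose $\lambda$ from independent pilot runs without introducing bias. Eq. 16 then holds with $E[\lambda]$ and $E[1/\lambda]$ in place of $\lambda$ and $1/\lambda$.

## 5 Restoring the bounds for weights and count of samples

We return to the batches of Section 2.2. Draw $N_i$ batches from technique $i$, and regard each as a run of the one-sample model with $\alpha_i=N_i/N$. Start an independent process with uniform base weights from each batch, and let $\hat G$ be the average of the $N$ values of Eq. 11.

**Theorem 4** *Let $f\ge0$. The estimator $\hat G$ is unbiased and uses on average $N\mu/\lambda$ completions. Let $F$ be any multi-sample estimator with non-negative weights, which may depend on $f$ and on the counts. If $F$ and $\hat G$ have the same counts, then*

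$$V[\hat G]\le V[F]+\Big(\frac1{\min_iN_i}-\frac1N\Big)\mu^2+\frac{3(n-1)}N\lambda\mu.\tag{19}$$

*If $\hat G_{eq}$ has equal counts $N/n$ and $F$ has any counts with total $N$, then*

$$V[\hat G_{eq}]\le nV[F]+\frac{n-1}N\big(\mu^2+3\lambda\mu\big).\tag{20}$$

*Proof* The estimator $\hat G$ is an average of $N$ copies of $G_\lambda$, stratified proportionally by the initial technique. This preserves the mean and the expected cost, and $NV[\hat G]\le V[G_\lambda]$. Apply Corollary 1 and Eq. 3 with the weights of $F$ and the proportions $\alpha_i$ of $\hat G$:

$$NV[\hat G]\le\sum_i\frac{\sigma_i^2+\mu_i^2}{\alpha_i}-\mu^2+3(n-1)\lambda\mu.$$

The $\mu_i$ are non-negative and sum to $\mu$, so $\sum_i\mu_i^2\le\mu^2$. With $\alpha_i=N_i/N$ we get Eq. 19. With $\alpha_i=1/n$ and $\sum_i\sigma_i^2\le NV[F]$ we get Eq. 20. □

### 5.1 Discussion

For $\lambda=\mu$, Eq. 20 is Veach's Eq. 5 with the additive term multiplied by four, at twice the expected number of batches. It holds for batches of any size and any internal correlation.

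Sbert et al. [3] object that the original proof of Eq. 5 does not cover weights that depend on the counts. That issue does not arise above, as the weights of $F$ enter only as fixed functions in Theorem 2.

## 6 An estimator with a fixed budget

For $f\ge0$, we can dispense with $\lambda$ and prescribe the number of completions instead. Draw a *pool* of $N$ independent runs, and let $\bar F_u$ be the average of their values $F_u$. A move of the pool selects a sample from all its runs, in proportion to the terms of Eq. 7, and replaces only the run containing it. It costs one completion.

Fix $k\ge2$. If $\bar F_u=0$, return $H=0$. Otherwise, choose $J$ uniformly in $\{1,\dots,k\}$ and call the initial pool $\boldsymbol\omega_J$. Generate $\boldsymbol\omega_{J+1},\dots,\boldsymbol\omega_k$ by successive moves from it. Independently, generate $\boldsymbol\omega_{J-1},\dots,\boldsymbol\omega_1$ in the same way. Return

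$$H=\Big(\frac1k\sum_{t=1}^k\frac1{\bar F_u(\boldsymbol\omega_t)}\Big)^{-1}.\tag{21}$$

**Theorem 5** *For $f\ge0$, the estimator $H$ is unbiased and uses $N$ runs and at most $k-1$ completions. If $0\le w_i\le\kappa u_i$ for all $i$, then for every $0<\delta<1$,*

$$V[H]\le\frac1{(1-\delta)^2}\left(\sqrt{\frac{V[F_w]}N}+\mu\sqrt{\frac{2(\kappa-1)}k}\right)^2+k\,e^{-k\delta^2/(4\kappa)}E[F_u^2].\tag{22}$$

The last term is useful only if $F_u$ has finite variance. When the densities are known and the runs have bounded size, suitable base weights control it for all integrands at once.

**Corollary 2** *Let $n\ge2$ and $0<\eta\le1$. Suppose that a run has at most $m$ samples and that $a_{ij}=1/q_i(X_{ij})$ for known functions $q_i$. For $N\ge1/\eta$, there are base weights independent of $f$ such that $H$, with at most $\eta N$ completions, satisfies*

$$NV[H]\le(1+\varepsilon_N)\left(\sqrt{V_*}+\mu\sqrt{\frac{2(n-1)}\eta}\right)^2\tag{23}$$

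*for every integrable $f\ge0$. Here $\varepsilon_N$ depends only on $N,m,n,\eta$ and tends to zero as $N\to\infty$.*

Both statements are proved in Appendix B.

## 7 The additional samples cannot be avoided

Consider any algorithm that starts with one ordinary run. It may then request further ordinary runs, or completions of samples it has seen by techniques of its choice. It may know the techniques, act adaptively, and return an arbitrary real number $X$, but it sees $f$ only at the samples of its runs. Let $K$ be the number of its requests after the first run.

**Theorem 6** *Let $n\ge2$ and $C_0,C_1,C_2\ge0$. Suppose that for every family of $n$ techniques there is such an algorithm that, for all integrable $f\ge0$ and all non-negative weights $w$, satisfies*

$$E[X]=\mu,\qquad V[X]\le C_0E[F_w^2]+C_1\mu,\qquad E[K]\le C_2\mu.\tag{24}$$

*Then $C_1C_2\ge(n-1)/12$.*

The proof is in Appendix C. Corollary 1 achieves $C_0=1$ and $C_1C_2=3(n-1)$ for every $\lambda$. Among guarantees of the form of Eq. 24, it is therefore optimal within a factor of 36, including its dependence on $n$. Allowing a larger leading constant $C_0$ does not change this.

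## 8 Results

The example of Theorem 1 can be solved exactly. Take the one-sample model with $\alpha_i=u_i=1/2$, and let $f=1/m$ on one row. Then $\mu=1$, and $F_u$ is the balance heuristic.

There are three kinds of runs. The row carrying $f$ has probability $1/(2m)$ and value $m$. The columns have total probability $1/2$ and value 1. The other rows have value zero and are never left. The process passes from the first kind to the second at rate $m/(2\lambda)$, and back at rate $1/(2\lambda)$. Integrating the covariance of this chain gives

$$V[G_\lambda]=\frac{m-1}{m+1}+\frac{(m-1)^2}{2(m+1)}\,\psi\Big(\frac{m+1}{2\lambda}\Big).\tag{25}$$

The balance heuristic has variance $(m-1)/2$. The best weights have $w_1=1/(m+1)$, which equalizes the values of the first two kinds of runs, and give $V_*=(m-1)/(m+1)$. Table 2 compares the estimators.

**Table 2** Variance times cost in the grid example, when a run and a completion each cost 1

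| | $m=10$ | $m=100$ | $m=1000$ | $m\to\infty$ |
|---|---|---|---|---|
| Balance heuristic | 4.50 | 49.50 | 499.50 | $\infty$ |
| $G_\lambda$ with $\lambda=1$ | 3.83 | 5.73 | 5.97 | 6 |
| Best weights for this $f$ | 0.82 | 0.98 | 1.00 | 1 |

As $m\to\infty$, Eq. 25 tends to $1+2\lambda$, while the bound in Eq. 16 tends to $1+3\lambda$. Hence, for this estimator, the constant 3 cannot be replaced by a number below 2.

## 9 Conclusions

With correlated samples, no integrand-independent weighting has a guarantee like Veach's. If runs can be completed around a sample, the guarantee is recovered for every dependence structure, with leading constant one and an additive term that can be traded against extra work. For guarantees of this form, the trade-off is optimal up to an absolute constant.

Like the classical bounds, ours say little when the best variance is far below $\mu^2$. We have not tested the estimators in a renderer. Their practical value will depend on the cost of completions, which is comparable to that of a run in bidirectional path tracing but may be high when many pixels share a photon map.

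## Appendix A: Proof of Theorem 3

The following inequality is used here and in Appendix B.

**Lemma 2** *Let $f\ge0$, $0\le w_i\le\kappa u_i$, $\beta>0$, and $\rho=1-\beta/(1+\beta\kappa)$. For every measurable $h$,*

$$\int|h(\omega)h(\omega')|\,d\Gamma\le\rho\,E\big[h^2(F_u+\beta F_w)\big].\tag{26}$$

*Proof* For fixed $x$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_iu_i\int|h|\,dP_i^x\Big)^2\le\Big(\sum_i\frac{u_i}{1+\beta v_i}\Big)\sum_i(u_i+\beta w_i)\int h^2\,dP_i^x.$$

As $0\le v_i\le\kappa$, we have $1/(1+\beta v_i)\le1-\beta v_i/(1+\beta\kappa)$. The first factor on the right is thus at most $\rho$. Multiply by $f(x)$, integrate, and use Eq. 6. □

*Proof of Theorem 3* Fix $\varepsilon>0$, take $\beta=\varepsilon/\kappa$, and define

$$U=\frac{(1-\rho)F_u-\beta F_w}\lambda=\frac{F_u-(1+\varepsilon)F_w}{(1+1/\varepsilon)\kappa\lambda}.$$

This function is bounded on $\Omega_R$, since $0\le F_w\le\kappa F_u$. The process killed on leaving $\Omega_R$ has a bounded self-adjoint generator $L$ on $L^2(\Omega_R,P)$. Extending $h$ by zero and using Lemma 2 and $\rho\le1$, we find

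$$\lambda\langle h,Lh\rangle=\int h(\omega)h(\omega')\,d\Gamma-E[h^2F_u]\le-\lambda E[h^2U].$$

Hence $L+U$ is negative semidefinite, and the Feynman–Kac formula gives

$$E\Big[e^{\int_0^1U(\omega_t)\,dt};\ \omega_t\in\Omega_R\text{ for all }t\le1\Big]=\langle1,e^{L+U}1\rangle\le1.$$

Let $R\to\infty$, and let $Z$ be the positive part of $\int_0^1U(\omega_t)\,dt$. By Markov's inequality, $\Pr[Z>z]\le e^{-z}$, and so $\|Z\|_p\le p$ for $p\ge1$. By the definition of $U$,

$$G_\lambda\le(1+\varepsilon)\int_0^1F_w(\omega_t)\,dt+(1+1/\varepsilon)\kappa\lambda Z.$$

As $\omega_t\sim P$, the integral has $L^p$ norm at most $\|F_w\|_p$, and it is at most $B$ when $F_w\le B$. Both claims follow by minimizing over $\varepsilon$. □

## Appendix B: Section 6 proofs

*Proof of Theorem 5* We may assume $\mu>0$. Distribute the pool according to $\bar F_u\,dP^N$ and make a move. The index of the replaced run is then uniform, the other runs have law $P$, and the replacement follows $\Gamma$. The symmetry of $\Gamma$ and Lemmas 1 and 2 therefore hold for pools, with the averages $\bar F_u,\bar F_w$ in place of $F_u,F_w$. To see this, apply them to one run with the others fixed, and average.

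In particular, the move is reversible for $\pi=\bar F_uP^N/\mu$. Its transition operator $T$ is a self-adjoint contraction on $L^2(\pi)$. It is positive semidefinite, since Eq. 8 expresses $\langle h,Th\rangle_\pi$ as the integral of a square. Let $\Pi$ denote the law of, and the expectation under, the stationary chain $\boldsymbol\omega_1,\dots,\boldsymbol\omega_k$.

*Unbiasedness.* On the event that the initial pool has $\bar F_u>0$, reversibility shows that $J$ and the chain have the joint distribution $\mu\,d\Pi/(k\bar F_u(\boldsymbol\omega_J))$. Summing over $J$ gives $\mu\,d\Pi/H$. Thus, for every function $\Phi\ge0$ of the chain,

$$E[H\Phi]=\mu\,\Pi[\Phi].\tag{27}$$

Taking $\Phi=1$ proves that $H$ is unbiased.

Put $r=\bar F_w/\bar F_u$, $\bar r=\frac1k\sum_tr(\boldsymbol\omega_t)$, and $Y=H\bar r$, with $\bar r=1$ when $H=0$. The same joint distribution shows that $Y$ is the conditional expectation of the initial value of $\bar F_w$, given the chain. When $H=0$, both vanish. Consequently, $E[(Y-\mu)^2]\le V[F_w]/N$.

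*Fluctuation of $\bar r$.* We have $\chi(w)\le(\kappa-1)\mu$. As in Eq. 14, Lemma 1 gives

$$\langle1-r,h\rangle_\pi^2\le(\kappa-1)\langle h,(1-T)h\rangle_\pi.$$

Take $h=(1-sT)^{-1}(1-r)$ with $0<s<1$. Since $1-T\le1-sT$, we obtain $\langle1-r,h\rangle_\pi\le\kappa-1$. Letting $s\to1$ shows that the non-negative covariances $\langle1-r,T^t(1-r)\rangle_\pi$, $t\ge0$, sum to at most $\kappa-1$. Hence

$$\Pi\big[(1-\bar r)^2\big]\le\frac{2(\kappa-1)}k.\tag{28}$$

*Small values of $\bar r$.* Assume $E[F_u^2]<\infty$, as otherwise Eq. 22 is trivial. Let $\beta=\delta/(2\kappa)\le1/2$ and $T_\beta=e^{-\beta r/2}\,T\,e^{-\beta r/2}$. Lemma 2 and $(1+\beta r)e^{-\beta r}\le1$ give

$$\|T_\beta\|\le\rho\le e^{-\beta+\kappa\beta^2}.$$

Keeping only the first and last terms in Eq. 21, we have $H\le\frac k2\sqrt{\bar F_u(\boldsymbol\omega_1)\bar F_u(\boldsymbol\omega_k)}$. The indicator of $\{\bar r<1-\delta\}$ is at most $e^{\beta k(1-\delta)}\prod_te^{-\beta r(\boldsymbol\omega_t)}$. Put $h=\bar F_u^{1/2}e^{-\beta r/2}$, so that $\mu\|h\|_\pi^2\le E[F_u^2]$. By Eq. 27,

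$$\begin{aligned}E[H^2;\ \bar r<1-\delta]&\le\frac{k\mu}2\,e^{\beta k(1-\delta)}\langle h,T_\beta^{k-1}h\rangle_\pi\\&\le\frac k2\,e^{\beta-k\beta\delta+k\kappa\beta^2}E[F_u^2]\le k\,e^{-k\delta^2/(4\kappa)}E[F_u^2].\end{aligned}\tag{29}$$

*Conclusion.* If $H\le\mu$, write $H-\mu=(Y-\mu)+H(1-\bar r)$. If $H>\mu$ and $\bar r\ge1-\delta$, write $\bar r(H-\mu)=(Y-\mu)+\mu(1-\bar r)$. In both cases,

$$(1-\delta)|H-\mu|\le|Y-\mu|+\sqrt{H\mu}\,|1-\bar r|.$$

By Eqs. 27 and 28, the last term has second moment at most $2(\kappa-1)\mu^2/k$. The triangle inequality in $L^2$ gives the first term of Eq. 22. In the remaining case, $(H-\mu)^2\le H^2$, and Eq. 29 gives the second term. □

*Proof of Corollary 2* Take $k=\lfloor\eta N\rfloor+1$ and $\delta=k^{-1/3}$. Set $q_i=0$ outside $D_i$ and $q=\max_iq_i$. Call technique $i$ *retained* at $x$ if $q_i(x)\ge\delta^2q(x)/(mn)$, and let $u(x)$ be uniform over the retained techniques.

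Let $w$ be non-negative with $M^2=E[F_w^2]<\infty$. The square of a sum of at most $m$ non-negative terms lies between the sum of their squares and $m$ times that sum. With Eq. 1, this gives

$$M^2\ge\sum_i\int_{D_i}\frac{w_i^2f^2}{q_i}\ge\frac1n\int\frac{f^2}q,\qquad E[F_u^2]\le\frac{m^2n}{\delta^2}\int\frac{f^2}q\le\Big(\frac{mn}\delta\Big)^2M^2.$$

Define $w'$ by transferring, at every $x$, the weights of the techniques that are not retained to one with the largest $q_i$. The transferred part of $F_{w'}$ has second moment at most

$$mn\int\sum_{i\text{ not retained}}\frac{w_i^2f^2}q\le\delta^2\sum_i\int_{D_i}\frac{w_i^2f^2}{q_i}\le\delta^2M^2.$$

The rest of $F_{w'}$ is at most $F_w$. Hence $E[F_{w'}^2]\le(1+\delta)^2M^2$ and $V[F_{w'}]\le V[F_w]+3\delta M^2$.

Since $w_i'\le nu_i$, Theorem 5 applies to $w'$ with $\kappa=n$. Put $W=\sqrt{V[F_w]}+\mu\sqrt{2(n-1)/\eta}$, and observe that $W\ge M$ and $k\ge\eta N$. We obtain

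$$NV[H]\le\left[\Big(\frac{1+\sqrt{3\delta}}{1-\delta}\Big)^2+Nk\Big(\frac{mn}\delta\Big)^2e^{-k^{1/3}/(4n)}\right]W^2.$$

The bracket tends to 1, and taking the infimum over $w$ concludes. □

## Appendix C: Proof of Theorem 6

*Proof* Take the grid $\{1,\dots,m\}^n$ with the counting measure. A run is empty with probability $1-1/n$. Otherwise it selects an axis-parallel line uniformly, and if the line has direction $i$, technique $i$ delivers its $m$ points. Each line has probability $p=1/(n^2m^{n-1})$, and all coefficients are $1/p$. The completion of $x$ by technique $l$ is the line through $x$ in direction $l$.

Fix $z>0$. For a point $y$ and a set $S$ of one or two directions, let $f_{y,S}(x)=zp$ if $x_i=y_i$ for all $i\in S$, and zero otherwise. Its integral is $\mu_S=zm^{1-|S|}/n^2\le z$. Putting all weight on a technique in $S$ gives $F_w\in\{0,z\}$, so that $E[F_w^2]=z\mu_S$. By Eq. 24,

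$$E[X^2]\le\theta\mu_S,\qquad\theta=C_1+(C_0+1)z.$$

For $f=0$, Eq. 24 forces $K=0$ and $X=0$ almost surely. The algorithm therefore stops and returns zero whenever its first run misses the support of the integrand.

Let $y$ be uniform. Write $E_S$ for the expectation with integrand $f_{y,S}$, and $E_{S,i}$ for the expectation when, in addition, the first run is the line through $y$ in direction $i$. An ordinary run has direction $i$ and meets the support with probability $\mu_S/z$ if $i\in S$, and $\mu_S/(zm)$ otherwise. Given the coordinates of $y$ in $S$, the line through $y$ is uniform among these lines. Thus, for $Z=X$, $X^2$ or $K$,

$$\frac z{\mu_S}E_S[Z]=\sum_{i\in S}E_{S,i}[Z]+\frac1m\sum_{i\notin S}E_{S,i}[Z].\tag{30}$$

The left side equals $z$ for $Z=X$. It is at most $\theta z$ for $Z=X^2$, and at most $C_2z$ for $Z=K$. By the Cauchy–Schwarz inequality, the last term for $Z=X$ is at most $\zeta=\sqrt{n\theta z/m}$ in absolute value. For $i\ne l$, it follows that

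$$\big(E_{\{i\},i}[X]-E_{\{i,l\},i}[X]\big)+\big(E_{\{l\},l}[X]-E_{\{i,l\},l}[X]\big)\ge z-3\zeta.\tag{31}$$

Execute the algorithm on $f_{y,\{i\}}$ and on $f_{y,\{i,l\}}$ with the same random numbers, starting from the line through $y$ in direction $i$. The two executions agree until a completion by technique $l$ is requested or a further ordinary run is non-empty. Indeed, until then all observed points have $x_l=y_l$, where the integrands coincide.

Let $p_{il}$ be the probability that one of these two events occurs. Each ordinary run is non-empty with probability $1/n$, so

$$\sum_{l\ne i}p_{il}\le E_{\{i\},i}[K]\le C_2z.$$

Hence some pair has $p_{il}+p_{li}\le2C_2z/(n-1)$. For this pair, the first difference in Eq. 31 is at most

$$\sqrt{p_{il}}\,\Big(\sqrt{\theta z}+\sqrt{E_{\{i,l\},i}[X^2]}\Big),$$

and the second has the same bound with $i$ and $l$ exchanged. By Eq. 30, $E_{\{i,l\},i}[X^2]+E_{\{i,l\},l}[X^2]\le\theta z$. The Cauchy–Schwarz inequality now yields

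$$z-3\zeta\le(1+\sqrt2)\sqrt{\theta z\,(p_{il}+p_{li})}\le(1+\sqrt2)\,z\sqrt{\frac{2\theta C_2}{n-1}}.$$

Divide by $z$, let $m\to\infty$, and then let $z\to0$. We obtain

$$C_1C_2\ge\frac{n-1}{2(1+\sqrt2)^2}\ge\frac{n-1}{12}.\qquad\square$$
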